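# A Truthful Multi-Parameter Mechanism for Synthesizing Social Laws under Independent Private Surcharges

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Huang and Wang gave a truthful, profit-optimal auction for synthesizing social laws with ATL objectives. It assumes that all restrictions on an agent have one common private cost, drawn from a regular prior. We extend their theorem to multi-parameter costs. Each agent has a private unit cost with an arbitrary bounded prior, and a bounded private surcharge that depends on which of her actions are restricted. Unit costs and surcharge functions are mutually independent.

Our mechanism is dominant-strategy truthful and ex-post individually rational. Its expected profit is within an additive $\tilde O(\sum_i\sqrt{H\delta_i})$ of the best Bayesian mechanism. Here $H$ bounds the value plus the total cost, and $\delta_i$ measures how much agent $i$'s surcharge makes an optimal value fluctuate. For $N$ independent bounded action surcharges, $\delta_i=\tilde O(\sqrt N)$. Without surcharges, $\delta_i$ can be arbitrarily small. Two-agent instances show that the square-root loss is necessary in the worst case, up to logarithmic factors. For additive surcharges, and given access to the priors, the mechanism solves linearly many integer programs. These are smaller than the earlier ones and repair an error in their treatment of fixed points.

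## 1 Introduction

A social law coordinates a multi-agent system by forbidding some actions in some states. Its value depends on the temporal properties of the restricted system, and its cost falls on the agents who lose actions. If these costs are private, the designer has to buy the restrictions.

Wu, Huang and Wang [1] study this problem for objectives in Alternating-time Temporal Logic (ATL). Their main theorem states that their mechanism PO-ASL is truthful and individually rational (IR), and maximizes expected profit among all Bayesian-Nash incentive compatible (BNIC) and IR mechanisms. The theorem requires an agent to care only about *how many* of her actions are forbidden. They leave general cost structures for future work.

We let the agent care about *which* actions are forbidden. This raises three difficulties.

1. *High dimension.* An agent may have a private number for every action. A designer who ignores these numbers can lose all of the profit (Example 1).
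2. *Incentives.* Beyond one dimension, dominant-strategy and Bayesian implementation are no longer equivalent.
3. *Complementarity.* One misplaced restriction can destroy the whole value of a law, so the agents' choices must fit together exactly.

Our contributions are as follows.

1. For costs that consist of a unit cost and an independent surcharge, we give a truthful, ex-post IR mechanism. Its loss against the best BNIC and IR mechanism is $\tilde O(\sum_i\sqrt{H\delta_i})$ (Theorem 6). The priors must be bounded and independent across agents, but need neither regularity nor densities. For example, take a fixed number of agents with at most $N$ restrictions each, independent action surcharges, action costs $O(1)$ and value $O(N)$. The loss is then $\tilde O(N^{3/4})$, while the optimum can be of order $N$ (Corollary 7).
2. We prove that exact optimality is impossible in this model, and that the exponent $1/2$ is the best possible. This holds for two agents, even for mechanisms that are only truthful in expectation (Theorem 8).
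3. For additive surcharges, we compute the mechanism by integer linear programming (ILP). For a fixed number of agents our programs have size $O(tl)$, compared with $O(|Q|tl^2)$ in [1]. Here $|Q|$, $t$ and $l$ count states, transitions and formula symbols. The earlier program can return a wrong law (Example 2), and ours corrects this (Theorem 10).

Section 2 reviews related work and Section 3 fixes the model. Section 4 presents the mechanism and the lower bound, and Section 5 treats computation. Examples and all proofs are in the appendix.

## 2 Related Work

Social laws were introduced by Shoham and Tennenholtz [2] and formulated in ATL [3] by van der Hoek, Roberts and Wooldridge [4]. Ågotnes and Wooldridge [5] added costs and values. The closest work is [1], which applies Myerson's theory [6]. We reuse its idea of computing the best law for each number of restrictions and reading payments off the turning points.

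For independent one-dimensional linear types, Bayesian and dominant-strategy implementation are equivalent [7]. Whitmeyer [8] shows that, on finite domains, a scalar type index is also necessary for universal equivalence. Yao [9] exhibits a revenue gap in multi-item auctions, and Yin [10] determines its order for additive buyers with independent uniform values. We determine, up to logarithms and for a fixed number of agents, the worst-case profit gap when a scalar type is combined with an independent high-dimensional component.

General reductions for multi-parameter revenue maximization [11, 12] give Bayesian incentives and run in time polynomial in the number of types. In our setting that number is exponential or infinite. Cai and Daskalakis [13] transfer a mechanism from a low-dimensional prior to a prior that is close in Prokhorov distance, and obtain approximate Bayesian incentives. Our surcharges may be as large as the unit costs, and our incentives are exact and in dominant strategies.

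The principle that many independent private values leave little rent comes from bundling [14, 15]. Armstrong [14] also allows a common scalar taste parameter for a single buyer. Eső and Szentes [16] compare with a designer who observes the independent part of each type, as we do, but their agents learn that part only after contracting. Our agents know everything in advance, and their choices interact through an arbitrary valuation.

We also borrow several tools. These are the pricing interpretation of virtual values [17], setting prices from a single sample [18], exponential perturbations that stabilize a maximizer [19], the convexity of truthful utilities [20], and rank encodings of fixed points [21].

## 3 Preliminaries

### 3.1 Social laws with surcharges

**Structures and social laws.** A concurrent game structure has agents $1,\dots,k$ and a finite set $Q$ of labelled states, one of them initial. Agent $i$ has a finite nonempty action set $\varepsilon_i(q)$ at each state $q$, and each joint action determines a next state.

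A *restriction* for agent $i$ is a set $R$ of pairs $(q,a)$, with $a\in\varepsilon_i(q)$, that leaves her at least one action at every state. Let $\mathcal L_i$ be the set of her restrictions and $N_i$ the largest size of one. We assume $N_i\ge1$, since other agents need not take part in the auction. A *social law* is a tuple $\eta\in\mathcal L_1\times\dots\times\mathcal L_k$.

**Valuation.** A feature set is a list of ATL formulas with nonnegative weights. The value $v(\eta)\in[0,\bar v]$ is the total weight of the formulas that hold at the initial state once the actions in $\eta$ are deleted.

**Costs.** The private type of agent $i$ is a pair $(x_i,\xi_i)\in[0,\omega_i]\times\Xi_i$, and her cost is
$$c_i(R)=x_i|R|+\xi_i(R).$$
Here $\Xi_i$ is a bounded set of functions $\mathcal L_i\to\mathbb R_{\ge0}$ that vanish at $\emptyset$. We call $x_i$ the *unit cost* and $\xi_i$ the *surcharge*. The $2k$ variables $x_i,\xi_i$ are independent and have known priors. The distribution function $F_i$ of $x_i$ is arbitrary.

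A surcharge is *additive* if $\xi_i(R)=\sum_{a\in R}\xi_{i,a}$. The model of [1] has $\xi_i=0$ and regular $F_i$.

Let $\bar c_i$ be the supremum of $c_i(R)$ over types and restrictions. Fix a positive number $H\ge\bar v+\sum_i\bar c_i$.

### 3.2 Measuring the surcharge

For $g:\mathcal L_i\to\mathbb R$ and $0\le n\le N_i$, put
$$M_n(g,\xi)=\max_{R\in\mathcal L_i,\ |R|=n}\big(g(R)-\xi(R)\big).$$

**Fluctuation bound.** Let $\xi_i'$ be an independent copy of $\xi_i$. A number $\delta_i\in(0,H]$ is a *fluctuation bound* for agent $i$ if, for every fixed $g$,
$$\Pr\Big[\max_n|M_n(g,\xi_i)-M_n(g,\xi_i')|>\delta_i\Big]\le\delta_i/H.$$

The definition concerns optimal values only. The two optimal restrictions may be entirely different, and $\delta_i$ may be far smaller than the surcharge itself.

**Lemma 1.** *Suppose that $\xi_i$ is a function of finitely many independent variables, and that changing the $\ell$-th variable changes each $\xi_i(R)$ by at most $\beta_\ell$. If $b>0$ and $b^2\ge\sum_\ell\beta_\ell^2$, then*
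$$\delta_i=\min\Big\{H,\ b\sqrt{\ln(e+2N_iH/b)}\Big\}$$
*is a fluctuation bound.*

## 4 Mechanism Design

### 4.1 Auctions and the Bayesian benchmark

A mechanism maps reported types, and possibly a random seed, to a law $\eta$ and payments $P_i\ge0$. Agent $i$'s utility is $P_i-c_i(\eta_i)$, and the profit is $v(\eta)-\sum_iP_i$. All maps are measurable and payments are integrable.

A mechanism is *BNIC* if honest reporting maximizes every type's expected utility when the others are honest. It is *IR* if this expected utility is nonnegative. Let $\mathrm{OPT}$ be the supremum of the expected profit over all BNIC and IR mechanisms, including randomized ones.

A mechanism is *truthful* if honest reporting is optimal for every seed and all reports of the others. It is *truthful in expectation* if this holds after averaging over the seed only. It is *ex-post IR* if an honest agent's utility is always nonnegative.

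**Virtual unit costs.** Fix an agent and a fluctuation bound, drop the index $i$, and put $\kappa=\delta/N$. For $s\ge0$ let
$$\Gamma(s)=\max_{0\le p\le\omega}(s-p)^+F(p).$$
This is the best profit from posting a price for one unit worth $s$. The maximum exists by upper semicontinuity. The function $\Gamma$ is convex and satisfies $(s-\omega)^+\le\Gamma(s)\le s$, so there is a unique $s^\circ>0$ with $\Gamma(s^\circ)=\kappa$.

For $s>s^\circ$ let $p(s)$ be the largest maximizer, and note that $p(s)<s$. Define
$$\lambda(x)=\inf\{s>s^\circ:p(s)\ge x\},$$
with the conventions $\inf\emptyset=\infty$ and $\infty\cdot0=0$. This is a truncated form of Myerson's ironed virtual cost.

**Lemma 2.** *The functions $p$ and $\lambda$ are nondecreasing. For $s>s^\circ$ and $x\sim F$:*

1. *$\lambda(x)<s$ implies $x\le p(s)$, which implies $\lambda(x)\le s$.*
2. *$\mathbb E[\lambda(x)\mathbf 1\{x\le p(s)\}]=p(s)F(p(s))+\kappa$.*
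3. *If $I\subseteq[0,\omega]$ is $[0,\theta)$ or $[0,\theta]$, then $\mathbb E[\lambda(x)\mathbf 1_I(x)]\le\theta\Pr[x\in I]+\kappa$. In particular, $\lambda(x)$ is integrable.*
4. *$F(p(s)+u)-F(p(s))\le u/(s-p(s))$ for all $u>0$.*
5. *$\int_{s^\circ<s\le2H}\frac{ds}{s-p(s)}\le\ln(2HN/\delta)$.*

**Lemma 3.** *$\mathrm{OPT}\le\Phi+\sum_i\delta_i$, where*
$$\Phi=\mathbb E\max_\eta\Big[v(\eta)-\sum_i\big(\lambda_i(x_i)|\eta_i|+\xi_i(\eta_i)\big)\Big].$$

### 4.2 A truthful multi-parameter mechanism

The benchmark $\Phi$ charges information rent on unit costs and none on surcharges. In general its maximizer cannot be implemented truthfully. We therefore use a perturbed maximizer only as a *plan*. Each agent chooses freely from a menu, and the menus are built so that all agents usually choose their parts of the plan. Put
$$\tau_i=2\sqrt{H\delta_i},\qquad L_i=\ln(2HN_i/\delta_i),\qquad\Lambda_i=\ln(8HN_i/\delta_i).$$

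**Algorithm 1 (the menu mechanism).** The input is a report $(x_i,\xi_i)$ from each agent.

1. *Seed.* Independently for each $i$, draw a fresh surcharge $\xi_i'$ from the prior, and independent exponential variables $Z_i(0),\dots,Z_i(N_i)$ of mean $\tau_i$.

2. *Plan.* Put $w_i(R)=\lambda_i(x_i)|R|+\xi_i(R)-Z_i(|R|)$. Find a law $\eta^*$ that maximizes $v(\eta)-\sum_iw_i(\eta_i)$.

3. *Menus.* For each agent $i$, do the following.

   a. Define
   $$g_i(R)=\max_{\eta_{-i}}\Big[v(R,\eta_{-i})-\sum_{i'\ne i}w_{i'}(\eta_{i'})\Big],$$
   $$V_n=M_n(g_i,\xi_i)+Z_i(n),\qquad V_n'=M_n(g_i,\xi_i')+Z_i(n).$$

   b. Take the upper concave envelope of the points $(n,V'_n)$. Let its vertices be at $0=n_0<n_1<\cdots$ and its slopes be $s_1>s_2>\cdots$. Put $\Delta_j=n_j-n_{j-1}$. Let $J_i$ be the number of slopes above $s_i^\circ$, and put $p_j=p_i(s_j)$ for $1\le j\le J_i$.

   c. For $0\le j\le J_i$, offer every restriction $R$ of size $n_j$ at the payment
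   $$T_j+g_i(R)+Z_i(n_j)-V'_{n_j},\qquad\text{where }T_j=\sum_{r=1}^j(\Delta_rp_r+3\delta_i).\tag{1}$$

   d. Select an offer that maximizes the agent's reported utility. Break ties in favour of $\eta_i^*$.

4. *Output.* If some $Z_i(n)$ exceeds $H$, *cancel*: restrict nothing and pay nothing. Otherwise carry out the selected offers.

The term $g_i(R)$ in (1) makes the agent rank restrictions of equal size as the plan does. Subtracting $V'_{n_j}$ removes almost all the rent that this creates. The tariff $T_j$ steers her choice of size.

The perturbations make that choice stable. The third part of the next lemma is the key estimate, because short edges of the envelope are where an agent is most easily diverted.

**Lemma 4.** *Let $B_n=b_n+Z(n)$ for $0\le n\le N$, where the $b_n$ are fixed reals and the $Z(n)$ are independent exponentials of mean $\tau$.*

1. *$\mathbb E\max_nZ(n)\le\tau(1+\ln(N+1))$.*
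2. *For fixed $s\in\mathbb R$ and $u\ge0$, the two largest numbers $B_n-sn$ differ by at most $u$ with probability at most $u/\tau$.*
3. *Let $s_j$ and $\Delta_j$ be the slopes and widths of the edges of the upper concave envelope of the points $(n,B_n)$. For every measurable $\rho\ge0$,*
$$\mathbb E\sum_j\frac{\rho(s_j)}{\Delta_j}\le\frac1\tau\int\rho(s)\,ds.$$

Let $P_i^0=\sum_{j=1}^{J_i}\Delta_jp_j\mathbf 1\{x_i\le p_j\}$. This is the analogue of the turning-point payment of [1]. Let $\tilde J_i$ be $0$ if the mechanism cancels, and $J_i$ otherwise.

**Lemma 5.** *Under honest reports, $\mathbb E\tilde J_i\le2HL_i/\tau_i$. Moreover, there is an event $\mathcal B$ with*
$$\Pr[\mathcal B]\le\sum_i\Big(\frac{\tau_i\Lambda_i+\delta_i}{H}+\frac{(2+5L_i)\delta_i}{\tau_i}\Big)$$
*outside which Algorithm 1 outputs $\eta^*$ and pays each agent $i$ at most $\xi_i(\eta_i^*)+P_i^0+3\delta_i\tilde J_i+\delta_i$.*

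These lemmas give the main theorem.

**Theorem 6.** *In the model of Section 3.1, let $\delta_1,\dots,\delta_k$ be fluctuation bounds. Algorithm 1 is truthful and ex-post IR, and its payments are nonnegative. Its expected profit is at least*
$$\mathrm{OPT}-11\sum_{i=1}^k\sqrt{H\delta_i}\,\ln\frac{8HN_i}{\delta_i}.$$
*Some fixed seed gives a deterministic mechanism with the same guarantees.*

**Corollary 7.** *Suppose that surcharges are additive, that all $x_i$ and $\xi_{i,a}$ are independent and lie in $[0,1]$, and that $N_i\le N$. With $H=\bar v+2kN$, a truthful and ex-post IR mechanism earns at least*
$$\mathrm{OPT}-O\big(k\sqrt H\,N^{1/4}\ln^{5/4}H\big).$$
*For fixed $k$ and $\bar v=O(N)$, the loss is $O(N^{3/4}\ln^{5/4}N)$.*

If all surcharges vanish, every $\delta_i\in(0,H]$ is a fluctuation bound, and the loss tends to zero with the $\delta_i$. The profit guarantee of [1] is thus the limiting case of Theorem 6. Exact attainment in that single-parameter case is due to [1, 6].

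An agent need not know how her cost splits into $x_i$ and $\xi_i$. She can report $c_i$, and the designer can draw the split from its conditional distribution. Her menu does not depend on the split, so the guarantees are unchanged.

### 4.3 The square-root loss is necessary

**Theorem 8.** *There is a constant $c>0$ such that, for all large $m$, some instance has the following properties.*

1. *It has two agents, $O(m)$ states, two fixed ATL formulas, and $N_1=N_2=m$. Unit costs are regular and lie in $[0,1]$. Surcharges are additive, with independent terms in $[0,2]$.*
2. *It admits $H=\Theta(m\sqrt{m\ln m})$ and fluctuation bounds $\delta_1=\delta_2=\delta=\Theta(\sqrt{m\ln m})$.*
3. *Every IR mechanism that is truthful in expectation earns at most $\mathrm{OPT}-cm$.*

On these instances Theorem 6 loses $O(m\ln^{3/2}m)$, and every truthful mechanism loses $\Omega(m)=\Omega(\sqrt{H\delta/\ln m})$. Since $H/\delta=\Theta(m)$, no general bound of the form $H^{1-a}\delta^a\operatorname{polylog}(HN/\delta)$ holds with $a>1/2$.

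## 5 Computation

Let $t$ be the number of pairs of a state and a joint action, and let $l$ be the total length of the feature formulas. The program in [1] requires temporal formulas to satisfy their fixed-point equations. It does not select the least or greatest solution. We enforce that selection with ranks, in the manner of [21].

**Variables.** A bit $y^q_{i:a}$ says that action $a$ of agent $i$ is forbidden at $q$. We require $\sum_ay^q_{i:a}\le|\varepsilon_i(q)|-1$. Each subformula $\varphi$ has a truth bit $X^q_\varphi$ at each state. Each "until" or "always" subformula also has integer ranks $r^q_\varphi\in\{1,\dots,|Q|\}$.

**Constraints.** Let $\mathrm{ok}(\alpha)$ say that no component of the partial joint action $\alpha$ is forbidden at $q$. For a coalition $A$ and a Boolean expression $f(q')$, define
$$\mathrm{Pre}_A^q[f(q')]=\bigvee_{\alpha}\Big(\mathrm{ok}(\alpha)\wedge\bigwedge_{\beta}\big(\neg\mathrm{ok}(\beta)\vee f(\mathrm{next}(q,\alpha,\beta))\big)\Big).$$
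Here $\alpha$ and $\beta$ range over the joint actions at $q$ of $A$ and of its complement. Atoms and Boolean connectives receive their usual constraints. The temporal operators receive the following constraints at every state $q$.

- For $\varphi=\langle\!\langle A\rangle\!\rangle\bigcirc\psi$:
$$X^q_\varphi=\mathrm{Pre}^q_A[X_\psi^{q'}].$$
- For $\varphi=\langle\!\langle A\rangle\!\rangle\psi\,\mathcal U\chi$:
$$X^q_\chi\vee\big(X^q_\psi\wedge\mathrm{Pre}^q_A[X^{q'}_\varphi]\big)\ \le\ X^q_\varphi\ \le\ X^q_\chi\vee\big(X^q_\psi\wedge\mathrm{Pre}^q_A[X^{q'}_\varphi\wedge(r_\varphi^{q'}<r_\varphi^q)]\big).\tag{2}$$
- For $\varphi=\langle\!\langle A\rangle\!\rangle\Box\psi$:
$$X^q_\psi\wedge\mathrm{Pre}^q_A[X^{q'}_\varphi\vee(r_\varphi^{q'}\ge r_\varphi^q)]\ \le\ X^q_\varphi\ \le\ X^q_\psi\wedge\mathrm{Pre}^q_A[X^{q'}_\varphi].\tag{3}$$

To make these linear, give every gate its own bit. Negation is $1-z$. A conjunction $z$ of $z_1,\dots,z_d$ is expressed by $z\le z_j$ for all $j$ and $z\ge\sum_jz_j-d+1$. Disjunction is dual. A bit $z$ equals the truth value of $r'<r$ exactly when $1-|Q|(1-z)\le r-r'\le|Q|z$.

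**Lemma 9.** *The bits $y$ of every social law extend to a solution. In every solution, $X^q_\varphi=1$ if and only if $\varphi$ holds at $q$ under the law given by $y$.*

**Theorem 10.** *Suppose that surcharges are additive, that the seed can be sampled, and that $s_i^\circ$, $p_i$ and $\lambda_i$ can be evaluated. Then Algorithm 1 can be run with polynomially many arithmetic operations and evaluations, and $1+2\sum_i(N_i+1)$ calls to an exact ILP solver. Each program has $O(ktl)$ variables, constraints and nonzero coefficients.*

The evaluation assumption corresponds to the use of the virtual cost and its inverse in [1].

## 6 Conclusion

Truthful social law synthesis stays close to the Bayesian optimum when agents have many private costs, provided that these consist of a unit cost and an independent surcharge of small fluctuation. For a fixed number of agents, at least two, the worst-case loss has order $\sqrt{H\delta}$ up to logarithms.

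Our lower bound uses a value larger than the total cost. It does not settle the best rate when $\bar v=O(N)$, or the dependence on $k$. Surcharges correlated with unit costs, and costs correlated across agents, also remain open.

## Appendix A: Examples

**Example 1 (surcharges matter).** One agent has two actions at each of $m$ states. The value is $m/2$ if one action is forbidden at each of these states, and zero otherwise. Her unit cost $x$ is uniform on $[0,1]$. The action surcharges are independent and uniform on $\{0,1\}$.

Suppose that the law depends on $x$ alone. Whenever it has positive value, its expected cost is at least $m/2$. An IR mechanism of this kind therefore earns at most zero.

The cheapest valuable law, however, costs $(x+1/4+o(1))m$ with high probability. Offering $3m/8$ for any valuable law earns $(1/64-o(1))m$. Thus $\mathrm{OPT}=\Theta(m)$, and Corollary 7 gives $(1-o(1))\mathrm{OPT}$.

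**Example 2 (ranks are needed).** At the initial state $q_0$, a single agent can stay or move to an absorbing state $q_1$. The atom $p$ holds only at $q_1$. The only feature is $\varphi=\langle\!\langle\emptyset\rangle\!\rangle(\neg p)\,\mathcal U p$, with weight 1. The virtual unit cost lies in $(0,1)$.

The best law forbids staying, because $\varphi$ is otherwise false at $q_0$. With nothing forbidden, the constraints of ILP-Dom-SL in [1] reduce to $X^{q_1}_\varphi=1$ and $X^{q_0}_\varphi=X^{q_0}_\varphi\wedge X^{q_1}_\varphi$. These allow $X^{q_0}_\varphi=1$, so that program returns the empty law. Lemma 20 and Theorem 21 of [1] therefore need a correction such as (2) and (3). The incentive and optimality theorem of [1] is not affected by this error.

## Appendix B: Proofs

### Proof of Lemma 1

McDiarmid's inequality [22] states that a function $f$ of independent variables, with bounded differences $d_\ell$, satisfies $\Pr[|f-\mathbb Ef|\ge u]\le2\exp(-2u^2/\sum_\ell d_\ell^2)$.

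The difference $M_n(g,\xi_i)-M_n(g,\xi_i')$ has mean zero, and its squared bounded differences sum to at most $2b^2$. It vanishes for $n=0$. For $u=b\sqrt{\ln(e+2N_iH/b)}$, a union bound over $n$ gives failure probability at most
$$2N_ie^{-u^2/b^2}\le b/H\le u/H.$$
The number $H$ is always a fluctuation bound, so the minimum of $u$ and $H$ is one too. ∎

### Proof of Lemma 2

We have $\Gamma(s')\ge\Gamma(s)+(s'-s)F(p(s))$ for all $s'\ge0$. So $F(p(s))$ is a subgradient of $\Gamma$ at $s$. It is positive, nondecreasing in $s$, and equal to $\Gamma'(s)$ almost everywhere.

Suppose that $s<s'$ and $p(s)>p(s')$. Then $F(p(s))=F(p(s'))>0$, so $p(s')$ is a strictly better price at $s$. This is a contradiction, and hence $p$ is nondecreasing. Monotonicity of $\lambda$ and part 1 now follow from the definition of $\lambda$.

By part 1, $\Pr[\lambda(x)<u]=F(p(u))$ for all but countably many $u>s^\circ$. Since $\lambda\ge s^\circ$, for $s\ge s^\circ$ we obtain
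$$\mathbb E(s-\lambda(x))^+=\int_{s^\circ}^sF(p(u))\,du=\Gamma(s)-\kappa.\tag{4}$$

*Part 2.* By part 1, $(s-\lambda(x))^+=(s-\lambda(x))\mathbf 1\{x\le p(s)\}$. Substitute this and $\Gamma(s)=(s-p(s))F(p(s))$ into (4).

*Part 3.* Assume $I\ne\emptyset$, and take a finite $s$ with $s^\circ\le s\le\sup_I\lambda$. By monotonicity, $(s-\lambda)^+$ vanishes outside $I$. Also $\Gamma(s)\ge(s-\theta)\Pr[x\in I]$. Thus (4) gives
$$\mathbb E[\min(\lambda,s)\mathbf 1_I]=s\Pr[x\in I]-\Gamma(s)+\kappa\le\theta\Pr[x\in I]+\kappa.$$
Let $s$ increase to $\sup_I\lambda$.

*Part 4.* Write $p=p(s)$. Optimality gives $(s-p-u)F(p+u)\le(s-p)F(p)$. If $p+u>\omega$, this follows by comparison with the price $\omega$. Rearranging,
$$(s-p)\big(F(p+u)-F(p)\big)\le uF(p+u)\le u.$$

*Part 5.* The integrand equals $\Gamma'/\Gamma$ almost everywhere. If $s^\circ<2H$, the integral is $\ln(\Gamma(2H)/\kappa)\le\ln(2H/\kappa)$. Otherwise it is zero. ∎

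### Proof of Lemma 3

Fix a BNIC and IR mechanism, an agent $i$, and her surcharge $\xi$. Let $r(x)\in[0,N]$ and $U(x)$ be her expected number of forbidden actions and her expected utility at type $(x,\xi)$.

BNIC gives $U(x)\ge U(x')+(x'-x)r(x')$ for all $x,x'$. Hence $r$ is nonincreasing and $U(x)=U(\omega)+\int_x^\omega r$. Since $U(\omega)\ge0$,
$$\mathbb E[P_i-\xi(\eta_i)\mid x,\xi]\ge xr(x)+\int_x^\omega r(u)\,du.\tag{5}$$

Write $r=\int_0^N\mathbf 1_{I_y}\,dy$, where $I_y=\{x:r(x)>y\}$ is an initial interval with right endpoint $\theta_y$. The right side of (5) equals $\int_0^N\theta_y\mathbf 1_{I_y}(x)\,dy$. By Lemma 2(3), its expectation over $x$ is at least $\mathbb E[\lambda(x)r(x)]-N\kappa$.

Since $x_i$ and $\xi_i$ are independent, it follows that
$$\mathbb EP_i\ge\mathbb E[\lambda_i(x_i)|\eta_i|+\xi_i(\eta_i)]-\delta_i.$$
Sum over $i$ and subtract from $\mathbb Ev(\eta)$. ∎

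### Proof of Lemma 4

*Part 1.* The expected maximum is $\tau\sum_{j=1}^{N+1}1/j$.

*Part 2.* Condition on all variables except $Z(n)$. Index $n$ wins when $Z(n)$ exceeds some threshold $z$, and it wins by more than $u$ when $Z(n)>z+u$. For every real $z$,
$$\Pr[Z(n)>z+u]\ge e^{-u/\tau}\Pr[Z(n)>z].$$
Take expectations and sum over $n$. Some index wins by more than $u$ with probability at least $e^{-u/\tau}\ge1-u/\tau$.

*Part 3.* Fix $n<n'$. Let $K(s)$ be the event that $n$ maximizes $B_r-sr$ among the indices $r\ne n'$. This event does not depend on $Z(n')$. If $(n,n')$ is an edge with slope $s$, then $K(s)$ holds.

Condition on all variables except $Z(n')$. The slope $(B_{n'}-B_n)/(n'-n)$ then has density $(n'-n)f(z(s))$, where $f$ is the exponential density and $z(s)=B_n+(n'-n)s-b_{n'}$. For every real $z$ we have $f(z)\le\Pr[Z(n')>z]/\tau$. So the pair $(n,n')$ contributes at most
$$\frac1\tau\int\rho(s)\Pr\big[K(s)\text{ and }B_{n'}-sn'>B_n-sn\big]\,ds$$
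to the expected sum.

For fixed $s$, ties have probability zero, and the displayed event says that $n'$ ranks first and $n$ second. These events are almost surely disjoint for different pairs. Their probabilities therefore sum to at most one. ∎

### Proof of Lemma 5

Fix $i$ and drop its index where possible. The variables $g_i,x,\xi,\xi',Z$ are independent. We ignore the null event that some virtual cost is infinite.

*The number of edges.* Put
$$W=\sum_{1\le j\le J,\ s_j\le2H}\frac1{\Delta_j(s_j-p_j)}.$$
Apply Lemma 4(3) conditionally on $g_i$ and $\xi'$, with $\rho(s)=1/(s-p(s))$ on $(s^\circ,2H]$ and $\rho=0$ elsewhere. Lemma 2(5) then gives $\mathbb EW\le L/\tau$.

Every $R$ satisfies $g_i(R)-g_i(\emptyset)\le\bar v$. If the mechanism does not cancel, it follows that
$$\sum_{j=1}^J\Delta_js_j=V'_{n_J}-V'_0\le\bar v+H\le2H.$$
All terms are positive. So each $j\le J$ has $s_j\le2H$ and $\Delta_j(s_j-p_j)\le2H$. Hence $\tilde J\le2HW$, which proves the first claim.

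*The bad event.* Let $\mathcal B$ be the union, over all agents, of the following four events.

- (E1) $\max_nZ(n)>H$. By Markov's inequality and Lemma 4(1), this has probability at most $\tau\Lambda/H$. Here we use $1+\ln(N+1)\le\ln(8N)\le\Lambda$.
- (E2) $\max_n|V_n-V'_n|>\delta$. By the definition of a fluctuation bound, this has probability at most $\delta/H$.
- (E3) The two largest numbers $V'_n-n\lambda(x)$ differ by at most $2\delta$. By Lemma 4(2), this has probability at most $2\delta/\tau$.
- (E4) $p_j<x\le p_j+5\delta/\Delta_j$ for some $j\le J$ with $s_j\le2H$. The envelope is independent of $x$. By Lemma 2(4), the probability is at most $5\delta\,\mathbb EW\le5\delta L/\tau$.

These bounds add up to the stated bound on $\Pr[\mathcal B]$.

*The size in the plan.* The prices $p_j$ are nonincreasing in $j$. Let $j^*$ be the number of them that are at least $x$. By Lemma 2(1), $s_j\ge\lambda(x)$ for $j\le j^*$, and $s_j\le\lambda(x)$ for $j^*<j\le J$. Later slopes are at most $s^\circ\le\lambda(x)$. Thus, whether or not $\mathcal B$ occurs,
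$$n_{j^*}\text{ maximizes }V'_n-n\lambda(x).\tag{6}$$

On the other hand, $V_n-n\lambda(x)$ is the best value of the plan's objective among laws with $|\eta_i|=n$. Therefore
$$|\eta_i^*|\text{ maximizes }V_n-n\lambda(x),\quad\text{and }\eta_i^*\text{ attains }M_{|\eta^*_i|}(g_i,\xi).\tag{7}$$
Outside (E2) and (E3) the two maximizers coincide, so $|\eta_i^*|=n_{j^*}$.

*The agent's choice.* Assume that $\mathcal B$ does not occur, so that the mechanism does not cancel. By (1), the agent's best utility among offers of size $n_j$ is
$$U_j=T_j-xn_j+V_{n_j}-V'_{n_j}.$$
Since (E2) fails,
$$\Delta_j(p_j-x)+\delta\ \le\ U_j-U_{j-1}\ \le\ \Delta_j(p_j-x)+5\delta.$$
This difference is positive for $j\le j^*$. It is negative for $j>j^*$, because (E4) fails.

So her best offers have size $n_{j^*}$. By (7), $\eta^*_i$ is one of them, and the tie rule selects it. Her payment is
$$T_{j^*}+\xi(\eta_i^*)+V_{n_{j^*}}-V'_{n_{j^*}}\le P_i^0+3\delta\tilde J+\xi(\eta_i^*)+\delta.\qquad∎$$

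### Proof of Theorem 6

*Incentives.* Fix the seed. Neither cancellation nor agent $i$'s menu depends on her report. She receives an offer that is best for her reported cost, and her cost depends only on her own restriction. So the mechanism is truthful.

The menu contains the empty restriction at payment zero. Each selected payment is therefore at least the reported cost. This gives ex-post IR and nonnegative payments. Every tuple of restrictions is a social law, so the output is feasible even when it differs from the plan.

*Profit of the plan.* Put
$$Y=v(\eta^*)-\sum_i\big(\xi_i(\eta_i^*)+P_i^0\big)\le\bar v.$$
Condition on agent $i$'s envelope and apply Lemma 2(2) to each of its first $J_i$ edges. This gives $\mathbb EP_i^0\le\mathbb E[\lambda_i(x_i)n_{j^*}]$.

The pairs $(x_i,(V_n)_n)$ and $(x_i,(V'_n)_n)$ have the same distribution. The maximizers in (6) and (7) are almost surely unique, by Lemma 4(2). Hence
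$$\mathbb E[\lambda_i(x_i)n_{j^*}]=\mathbb E[\lambda_i(x_i)|\eta_i^*|].$$

The plan maximizes the objective in $\Phi$ plus a perturbation between $0$ and $\sum_i\max_nZ_i(n)$. By Lemma 4(1),
$$\mathbb EY\ge\Phi-\sum_i\tau_i\Lambda_i.\tag{8}$$

*Actual profit.* For $|R|=n_j$ we have $V'_{n_j}\ge g_i(R)-\xi_i'(R)+Z_i(n_j)$. So the payment (1) is at most
$$T_j+\xi'_i(R)\le\omega_i|R|+\xi'_i(R)+3\delta_iJ_i\le\bar c_i+3\delta_iJ_i.$$
Use this bound and $Y\le\bar v$ on $\mathcal B$, and use Lemma 5 outside $\mathcal B$. In all cases, including cancellation, the profit is at least
$$Y-H\mathbf 1_{\mathcal B}-\sum_i(3\delta_i\tilde J_i+\delta_i).$$

Now combine (8) with Lemmas 3 and 5. The expected loss against $\mathrm{OPT}$ is at most
$$\sum_i\Big(3\delta_i+2\tau_i\Lambda_i+\frac{(2+11L_i)H\delta_i}{\tau_i}\Big).$$
Since $\Lambda_i=L_i+\ln4$, we have $2+11L_i\le11\Lambda_i$. Since $\Lambda_i>2$ and $\delta_i\le H$, we have $3\delta_i\le1.5\Lambda_i\sqrt{H\delta_i}$. With $\tau_i=2\sqrt{H\delta_i}$, the $i$-th term is at most $(1.5+4+5.5)\Lambda_i\sqrt{H\delta_i}$, as claimed.

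Finally, some seed achieves at least the average profit, and the incentive properties hold for every seed. ∎

### Proof of Corollary 7

We have $N_i=\sum_q(|\varepsilon_i(q)|-1)$, so at most $2N$ actions of agent $i$ occur in any of her restrictions. Also $\bar c_i\le2N$. Lemma 1 with $b=\sqrt{2N}$ gives a fluctuation bound with $1\le\delta_i=O(\sqrt{N\ln H})$. Then $\Lambda_i=O(\ln H)$, and Theorem 6 applies. ∎

### Proof of Theorem 8

**The instance.** There are states $q_1,\dots,q_m$, labelled only by $\mathsf{turn}$, and $q_1$ is initial. At $q_\ell$ each agent chooses $+$ or $-$. The four joint actions lead to four intermediate states, where $\mathsf{plus}_i$ holds exactly if agent $i$ chose $+$. There each agent has a single action, and play moves to $q_{\ell+1}$, cyclically.

Put $K=\sqrt{m\ln m}$. The two features are
$$\langle\!\langle\emptyset\rangle\!\rangle\Box\Big(\mathsf{turn}\to\bigwedge_{i=1,2}\big(\langle\!\langle i\rangle\!\rangle\bigcirc\mathsf{plus}_i\wedge\langle\!\langle i\rangle\!\rangle\bigcirc\neg\mathsf{plus}_i\big)\Big),\quad\text{of weight }mK,$$
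$$\langle\!\langle\emptyset\rangle\!\rangle\Box(\mathsf{plus}_1\leftrightarrow\mathsf{plus}_2),\quad\text{of weight }m(K+8/3).$$
The first holds exactly for the empty law. The second holds exactly for *coordinated* laws, which forbid the same one action to both agents at each $q_\ell$. A coordinated law is described by the set $D\subseteq\{1,\dots,m\}$ of positions where $+$ is forbidden. All other laws are *broken* and have value zero.

The unit cost $x_1$ is uniform on $[0,1]$, and $x_2$ has density $2x_2$ on $[0,1]$. Their classical virtual costs $x+F/f$ are $2x_1$ and $\frac32x_2$. Forbidding $-$ carries surcharge $1$. Forbidding $+$ to agent $i$ at $q_\ell$ carries surcharge $1+z_{i\ell}$, where the $z_{i\ell}$ are independent and uniform on $[-1,1]$.

Take $H=m(K+9)$. Lemma 1 with $b=2\sqrt m$ gives $\delta=\Theta(\sqrt{m\ln m})$. This proves parts 1 and 2.

From now on, divide all amounts of money by $m$. For $y,z\in[-1,1]^m$ write
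$$z(D)=\frac1m\sum_{\ell\in D}z_\ell,\qquad\mu(y,z)=\max_D\big(-y(D)-z(D)\big),\qquad\bar\mu(y)=\mathbb E\,\mu(y,z_2).$$
The maximum is attained at $D(y,z)=\{\ell:y_\ell+z_\ell<0\}$.

Both $\mu(z_1,z_2)$ and $\bar\mu(z_1)$ are averages of $m$ independent bounded terms of mean $1/3$. They therefore converge to $1/3$ in $L^1$. Likewise $\mathbb E|\mu(y,z_2)-\bar\mu(y)|=O(m^{-1/2})$, uniformly in $y$.

Put $\gamma=1-2x_1-\frac32x_2$. Direct integration gives $\mathbb E\gamma^+=1/54$.

**Step 1: $\mathrm{OPT}\ge K+1/54-o(1)$.** Agent 1 either quits or names a pair $(\theta,y)\in[0,1]\times[-1,1]^m$. Quitting gives the empty law and no payments. Otherwise agent 2 reports her type. The coordinated law $D=D(y,z_2)$ is enacted if
$$x_2\le\theta+\mu(y,z_2)-\bar\mu(y).\tag{9}$$
In that case the payments are
$$P_1=\tfrac{1-\theta}2+\tfrac23-z_2(D),\qquad P_2=\theta+1-\bar\mu(y)-y(D).$$
If (9) fails, the law is empty and nothing is paid.

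Under a coordinated law $D$, agent 2's utility is $\theta-x_2-\bar\mu(y)-y(D)-z_2(D)$. The rule gives her the best of these options and the empty law. So honesty is optimal for her, her utility is nonnegative, and $P_2\ge0$.

Let the mechanism make agent 1's best choice in expectation on behalf of her reported type. Her expected utility is continuous in her type and in $(\theta,y)$, so a measurable best choice exists. The resulting direct mechanism is BNIC and IR. To make her payment nonnegative, replace it by its expectation over agent 2's type, which is at least her reported expected cost. This changes neither Bayesian incentives nor expected profit.

The event (9) differs from $\{x_2\le\theta\}$ with probability $O(m^{-1/2})$, uniformly in $(\theta,y)$. So agent 1's expected utility is
$$\theta^2\Big(\tfrac{1-\theta}2-x_1-\tfrac13-\mathbb E_{z_2}\big[z_1(D)+z_2(D)\big]\Big)+O(m^{-1/2}).$$
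Here $-\mathbb E_{z_2}[z_1(D)+z_2(D)]\le\bar\mu(z_1)$, with equality for $y=z_1$.

Treat quitting as $\theta=0$. Her chosen $\theta$ then maximizes $\theta^2(\frac{1-\theta}2-x_1)$ up to an error of $2|\bar\mu(z_1)-\frac13|+O(m^{-1/2})$. The unique maximizer on $[0,1]$ is $\theta^*=\frac23(1-2x_1)^+$. Hence $\theta\to\theta^*$ in probability.

With the payments displayed above, the profit when (9) holds is $K+\frac{1-\theta}2-\mu(y,z_2)+\bar\mu(y)$. Otherwise it is $K$. The expected profit is therefore
$$K+\mathbb E\big[(\theta^*)^2(1-\theta^*)/2\big]+o(1)=K+\frac38\int_0^{2/3}(\theta^2-\theta^3)\,d\theta+o(1)=K+\frac1{54}+o(1).$$

**Step 2: the structure of a nearly optimal mechanism.** Suppose that part 3 fails for every $c>0$. Then, along a sequence $m\to\infty$, there are IR mechanisms that are truthful in expectation and earn at least $K+1/54-o(1)$.

Let $a_i=|\eta_i|/m$, and let $d_{i\ell}$ indicate that $+$ is forbidden to agent $i$ at $q_\ell$. The mechanisms are BNIC. Integrating (5) shows that their expected profit is at most $\mathbb EG$, where
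$$G=v(\eta)-2x_1a_1-\tfrac32x_2a_2-\xi_1(\eta_1)-\xi_2(\eta_2).$$

Put $\sigma_\ell=z_{1\ell}+z_{2\ell}$ and $D^*=D(z_1,z_2)$. For the empty law $G=K$, and for a broken law $G\le0$. For a coordinated law $D$,
$$G=K+\gamma+\mu(z_1,z_2)-\tfrac13-\frac1m\sum_{\ell\in D\triangle D^*}|\sigma_\ell|.$$
In all cases $G\le K+\gamma^++|\mu(z_1,z_2)-\frac13|-\mathcal R$, where
$$\mathcal R=K\mathbf 1_{\rm broken}+|\gamma|\,\big|\mathbf 1_{\rm coord}-\mathbf 1_{\gamma>0}\big|+\frac{\mathbf 1_{\rm coord}}m\sum_{\ell\in D\triangle D^*}|\sigma_\ell|.$$
Hence $\mathbb E\mathcal R\to0$. All three terms are nonnegative, and the first gives
$$K\Pr[\text{broken}]\to0.\tag{10}$$

The distribution of $\gamma$ is fixed and has no atom at zero. So the second term gives $\Pr[\mathbf 1_{\rm coord}\ne\mathbf 1_{\gamma>0}]\to0$. For every $\epsilon>0$, the third gives
$$\mathbb E\big[\mathbf 1_{\rm coord}|D\triangle D^*|/m\big]\le\mathbb E\mathcal R/\epsilon+\Pr[|\sigma_1|\le\epsilon],$$
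so the left side tends to zero. Together these facts show that, for $i=1,2$,
$$\frac1m\sum_\ell\mathbb E\big|d_{i\ell}-\mathbf 1_{\gamma>0}\mathbf 1_{\sigma_\ell<0}\big|\to0.\tag{11}$$

**Step 3: truthfulness contradicts (10).** Fix a smooth function $h(x_1,x_2)\ge0$ with compact support in $(0,1)^2$ that is positive somewhere on the line $\gamma=0$. Let $\hat{\mathbb E}$ denote expectation when $x_2$ is uniform too. On the support of $h$, the density of this distribution with respect to the prior is bounded. So (10) and (11) remain valid there under $\hat{\mathbb E}$.

Fix agent 2's type. Let $u(x_1,z_1)$ be agent 1's honest utility, averaged over the seed. By truthfulness in expectation, $u$ is a maximum of affine functions with bounded slopes. So it is convex and Lipschitz. Almost everywhere, $\partial u/\partial x_1$ and $\partial u/\partial z_{1\ell}$ are the seed averages of $-a_1$ and $-d_{1\ell}/m$.

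Let $\zeta=h\cdot(1-z_{1\ell}^2)/2$. Integrating by parts twice gives
$$\int\frac{\partial u}{\partial x_1}\frac{\partial\zeta}{\partial z_{1\ell}}=-\int u\,\frac{\partial^2\zeta}{\partial x_1\partial z_{1\ell}}=\int\frac{\partial u}{\partial z_{1\ell}}\frac{\partial\zeta}{\partial x_1}.$$
The boundary terms vanish because $h$ has compact support and $1-z_{1\ell}^2=0$ at $z_{1\ell}=\pm1$.

Multiply by $z_{2\ell}$, average over agent 2's type, and sum over $\ell$. With $S=\sum_\ell z_{1\ell}z_{2\ell}$, we obtain
$$\hat{\mathbb E}[a_1hS]=-\frac1m\sum_\ell\hat{\mathbb E}\Big[d_{1\ell}\,\partial_1h\,\frac{(1-z_{1\ell}^2)z_{2\ell}}2\Big].$$
Moreover,
$$\mathbb E\Big[\mathbf 1_{\sigma_\ell<0}\frac{(1-z_{1\ell}^2)z_{2\ell}}2\Big]=-\frac18\mathbb E(1-z_{1\ell}^2)^2=-\frac1{15}.$$
By (11), $\hat{\mathbb E}[a_1hS]\to\frac1{15}\int_{\gamma>0}\partial_1h$. The same argument for agent 2 gives $\hat{\mathbb E}[a_2hS]\to\frac1{15}\int_{\gamma>0}\partial_2h$.

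On the line $\gamma=0$, the outward unit normal of the region $\gamma>0$ is $(4/5,3/5)$. By the divergence theorem,
$$\hat{\mathbb E}[(a_1-a_2)hS]\to\frac1{75}\int_{\gamma=0}h\,ds>0.\tag{12}$$

However, $a_1=a_2$ unless the law is broken, and $|a_1-a_2|\le1$ always. Also $|S|\le m$, and McDiarmid's inequality applied to the $m$ summands gives $\Pr[|S|>2K]\le2m^{-2}$. By (10),
$$\big|\hat{\mathbb E}[(a_1-a_2)hS]\big|=O\big(K\Pr[\text{broken}]+1/m\big)\to0.$$
This contradicts (12) and proves part 3. ∎

### Proof of Lemma 9

Fix a law and argue by induction on subformulas. Atoms, Boolean connectives and "next" are immediate. For a set $Y$ of states, write $\mathrm{Pre}_A(Y)$ for the set of states where $A$ can force the next state into $Y$ under the law. Write $[\varphi]$ for the set where $\varphi$ holds, and put $X=\{q:X^q_\varphi=1\}$.

*Until.* By [3], $[\varphi]$ is the least fixed point of the monotone map $Y\mapsto[\chi]\cup([\psi]\cap\mathrm{Pre}_A(Y))$. The left inequality of (2) gives $[\varphi]\subseteq X$.

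If $X\setminus[\varphi]$ is nonempty, take a state $q$ in it of least rank. All states of $X$ with smaller rank lie in $[\varphi]$. The right inequality then puts $q$ in $[\varphi]$, a contradiction.

Conversely, set $X=[\varphi]$. Rank each of its states by the step at which it enters the iteration started from $\emptyset$, and rank the other states arbitrarily. This satisfies (2).

*Always.* By [3], $[\varphi]$ is the greatest fixed point of $Y\mapsto[\psi]\cap\mathrm{Pre}_A(Y)$. The right inequality of (3) gives $X\subseteq[\varphi]$.

If $[\varphi]\setminus X$ is nonempty, take a state $q$ in it of least rank. Every state of $[\varphi]$ lies in $X$ or has rank at least that of $q$. The left inequality then puts $q$ in $X$, a contradiction.

Conversely, set $X=[\varphi]$, and let $Y_0=Q,Y_1,\dots$ be the iteration started from $Q$. Give each $q\notin X$ the rank $j=\min\{j':q\notin Y_{j'}\}$, and rank the other states arbitrarily. The states that lie in $X$ or have rank at least $j$ form exactly $Y_{j-1}$. So the left side of (3) is zero at such a $q$. The remaining inequalities hold because $X$ is a fixed point.

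Both iterations stabilize within $|Q|$ steps, so the ranks are in range. ∎

### Proof of Theorem 10

Each subformula needs gates with $O(kt)$ inputs in total, and $O(t)$ rank comparisons. To encode the perturbations, add bits $u_{i,n}$ for $0\le n\le N_i$, with
$$\sum_nu_{i,n}=1,\qquad\sum_nn\,u_{i,n}=\sum_{q,a}y^q_{i:a}.$$
Then $Z_i(|\eta_i|)=\sum_nZ_i(n)u_{i,n}$. Since $\sum_iN_i\le kt$, the total size is $O(ktl)$.

By Lemma 9 and additivity, the plan's objective is linear in these variables. An infinite virtual cost in an objective is handled by fixing $u_{i,0}=1$ for that agent. One call therefore finds $\eta^*$.

To find $V_n$ for agent $i$, fix $u_{i,n}=1$ and omit her term $\lambda_i(x_i)|\eta_i|$. To find $V'_n$, also replace $\xi_i$ by $\xi'_i$. This takes $2(N_i+1)$ calls per agent.

The envelope, the tariff and the utilities $U_j$ from the proof of Lemma 5 are computed from these values. The optimizer for $V_{n_j}$ supplies a best offer of size $n_j$, and its payment is its reported cost plus $U_j$. By (7), $\eta_i^*$ is a best offer exactly when its size is $n_j$ for some $j$ that maximizes $U_j$. The tie rule therefore needs no further call. ∎
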